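# Cheeger-Constant Bounds for Decentralized Zeroth-Order Nonsmooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many stochastic function values a network needs to find a Goldstein $\epsilon$-stationary point in $\mathbb R^p$ when the Goldstein neighborhood is an arbitrary symmetric convex body $K$. Subgradients are measured in the Euclidean norm. For $G$-Lipschitz sample functions and initial gap $\Delta$, a two-point method uses
$$\widetilde O\big(h(K)\Delta G^2\epsilon^{-3}+pG^2\epsilon^{-2}\big)$$
evaluations in expectation, where $h(K)$ is the Cheeger constant of $K$. The method needs only an upper bound on $h(K)$, not the shape of $K$.

We prove a lower bound for all randomized algorithms that matches up to polylogarithmic factors. It holds when $p$ and the normalized gap are polynomial in $G/\epsilon$, the product of $h(K)$ and the inradius is at least polylogarithmic, and the first term dominates by a polylogarithmic factor. For a cube, the dimension factor in the leading term drops from $p$ to $\sqrt p$.

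## 1. Introduction

Optimization by networks of cooperating agents goes back at least to Tsitsiklis [1]. In its stochastic form, $n$ agents that communicate only with their neighbors solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi_i}[F_i(x,\xi_i)]. \tag{1}$$

When $F_i$ is a simulator or a hidden model, only zeroth-order (ZO) information is available. For smooth costs, Zhang et al. [2] proposed the coordinate methods ZOOM and ZOOM-PB and stated the rate $O(\sqrt{p/(nT)})$. One of their benchmarks, an attack on an image classifier, has a nonsmooth loss, and they leave such problems to future work.

For Lipschitz costs the usual goal is Goldstein stationarity [3, 4]: some convex combination of subgradients within distance $\delta$ should have norm at most $\epsilon$. Lin, Zheng and Jordan [5] reach this goal with $O(p^{3/2}\delta^{-1}\epsilon^{-4})$ evaluations, and Kornowski and Shamir [6] with $O(p\delta^{-1}\epsilon^{-3})$. Decentralized methods appear in [7, 8]. Lower bounds of order $p\delta^{-1}\epsilon^{-3}$ were proved on bounded domains in [9], and on the whole space by Xia and Yuan [10], under restrictions on the dimension and the gap.

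These results use a Euclidean neighborhood. In an image attack, however, the natural tolerance is per pixel, and in classification it is per margin. For a cube of half-width $\delta$, applying [6] to the inscribed ball gives the factor $p/\delta$, and we know of no better earlier bound. The first-order analysis in [11] also uses cubes, but with a different norm on subgradients.

In this paper we identify the quantity that replaces $p/\delta$ for a general neighborhood $K$. It is the Cheeger constant
$$h(K)=\inf_{A\subseteq K}\frac{\operatorname{perimeter}(A)}{\operatorname{volume}(A)} .$$
Assume that the sample functions are $G$-Lipschitz and the initial gap is at most $\Delta$.

- Theorem 1 gives the upper bound $\widetilde O(h(K)\Delta G^2\epsilon^{-3}+pG^2\epsilon^{-2})$ for every symmetric convex body, using one isotropic algorithm.
- Theorem 2 shows that this is optimal up to logarithms for every body and parameter choice in the regime (4), even among algorithms that know $K$.

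For an $\ell_q$ ball of radius $\delta$, $h(K)$ has order $p^{1/2+1/q}/\delta$ for all $1\le q\le\infty$.

Several ingredients come from earlier work. Our algorithm is a network version of the proximal sampler [12], whose implementation by stochastic function differences is due to Gopi, Lee and Liu [13]. Acceptance by Poisson thinning is used in [14], entropy dissipation as a measure of stationarity in [15], and descent fields of small divergence in [16]. The lower bound borrows the idea of a hidden path running against a slope from [17], gates and nesting from [10], and a Gaussian posterior calculation from [9]. Our contributions are the connection with $h(K)$ and a hard instance that works for neighborhoods of arbitrary shape.

## 2. Background and Assumptions

Throughout, $|\cdot|$ is the Euclidean norm, $g$ is a standard Gaussian vector, and $C$ denotes absolute constants.

### 2.1 Graph Theory

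The agents are the vertices of an undirected graph $\mathcal G$. A *flood* computes the logical OR of one bit per agent. It takes $\operatorname{diam}(\mathcal G)$ rounds of one-bit messages between neighbors.

### 2.2 Lipschitz Functions

A *body* is a compact convex set $K=-K$ with nonempty interior. It is the unit ball of a norm $\|\cdot\|_K$, whose dual is $\|v\|_{K^\circ}=\max_{z\in K}\langle v,z\rangle$. With $\partial f$ the Clarke subdifferential, define
$$\partial_Kf(x)=\operatorname{conv}\bigcup_{y\in x+K}\partial f(y),\qquad \operatorname{res}_K(x)=\min\{|v|:v\in\partial_Kf(x)\}.$$
We seek $x$ with $\operatorname{res}_K(x)\le\epsilon$.

### 2.3 Cheeger Constant

We use the functional form of the definition, which is equivalent by the coarea formula:
$$h(K)=\inf\Big\{\int|\nabla\varphi|:\ \varphi\text{ is a Lipschitz probability density supported in }K\Big\}.$$
It decreases as $K$ grows, and $h(tK)=h(K)/t$.

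### 2.4 Assumptions

**Assumption 1.** The graph is connected. The agents know its diameter and share a random seed and a starting point $x_0$.

**Assumption 2.** $f(x_0)-\inf f\le\Delta$.

**Assumption 3.** Each $F_i(x_0,\xi_i)$ is integrable, and $F_i(\cdot,\xi_i)$ is $G$-Lipschitz in the Euclidean norm for almost every $\xi_i$.

No further similarity of the local costs is required. Assumption 3 is stronger than the second-moment condition of [6, 10].

## 3. Proposed Algorithm

### 3.1 Algorithm Description

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

**Algorithm 1 (veto walk).** Input: $\tau,\sigma>0$ and $T$. For $t=0,\dots,T-1$:

1. From the shared seed, draw $y_t\sim\mathcal N(x_t,\sigma^2I)$.
2. From the shared seed, draw a proposal $x\sim\mathcal N(y_t,\sigma^2I)$.
3. Each agent $i$ independently runs a Poisson$(2/n)$ number of tests. In a test it draws fresh $\xi_i$ and $x'\sim\mathcal N(y_t,\sigma^2I)$, and vetoes with probability
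$$\frac12+\frac12\operatorname{clip}\Big(\frac{F_i(x,\xi_i)-F_i(x',\xi_i)}{\tau}\Big).$$
4. Flood the vetoes. If there is one, return to step 2. Otherwise set $x_{t+1}=x$.

Output $x_t$ for a uniformly random $t\in\{1,\dots,T\}$.

### 3.2 Convergence Analysis

Let $0<\epsilon\le G$, and put $\kappa=G/\epsilon$ and $L=\log(2p\kappa)$.

**Theorem 1.** There are absolute constants $C_0,C_1$ with the following property. Under Assumptions 1–3, fix $H>0$ and run Algorithm 1 with
$$\tau=\frac{\epsilon}{8H},\qquad \sigma=\frac{\tau}{G\sqrt{C_0L}},\qquad T\ge C_1\kappa^2L\Big(\frac{H\Delta}{\epsilon}+pL\Big). \tag{2}$$
Then every body $K$ with $h(K)\le H$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E[\operatorname{res}_K(x_t)]\le\epsilon. \tag{3}$$
In expectation, each agent makes at most $30T/n$ evaluations and the network performs at most $8T$ floods.

**Theorem 2.** For every $a\ge1$ there is a constant $c_a$ with the following property. Let $K$ be a body with Euclidean inradius $r$. Suppose $\kappa\ge c_a$ and
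$$p\le\kappa^a,\qquad \frac{\Delta}{\epsilon r}\le\kappa^a,\qquad h(K)\,r\ge L^{c_a},\qquad \frac{h(K)\Delta}{\epsilon}\ge pL^{c_a}. \tag{4}$$
Suppose a randomized algorithm achieves $\operatorname{res}_K\le\epsilon$ with probability at least $1/2$ on every instance satisfying Assumptions 2–3. Then its total evaluation budget is at least
$$L^{-c_a}\,\frac{h(K)\Delta G^2}{\epsilon^3}. \tag{5}$$
This holds even if the algorithm is centralized, knows $K$, and may evaluate each sample at any number of adaptively chosen points.

**Remark 1.** Apply Theorem 1 with $H=h(K)$ and accuracy $\epsilon/4$, and stop at four times the expected cost. By Markov's inequality the success probability is at least $1/2$. Thus the minimax complexity under (4) is $\widetilde\Theta(h(K)\Delta G^2\epsilon^{-3})$. The third condition in (4) excludes bodies, such as thin slabs, whose Cheeger constant comes from very few directions. We do not claim optimality outside (4), or in the number of communication rounds.

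The proofs use five lemmas. Put $\lambda=G\sigma/\tau=(C_0L)^{-1/2}\le1/2$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Let $\widetilde R_y$ be the law of $x_{t+1}$ given $y_t=y$. We compare it with the probability density
$$R_y(x)=e^{\Psi(y)-f(x)/\tau}\phi_\sigma(x-y),\qquad \Psi(y)=-\log\mathbb E\,e^{-f(y+\sigma g)/\tau}.$$

**Lemma 1.** Every proposal is accepted with probability at least $e^{-2}$. Relative to $\mathcal N(y,\sigma^2I)$, the density of $\widetilde R_y$ is at most $e^2$, and the density of $R_y$ has $L^2$ norm at most $2$. Moreover,
$$\chi:=\sup_y\operatorname{KL}(\widetilde R_y\|R_y)\le Ce^{-1/(8\lambda^2)}.$$

*Proof.* Let $Y=(F_i(x,\xi_i)-F_i(x',\xi_i))/\tau$, where $i$ is uniform and $x,x'$ are independent $\mathcal N(y,\sigma^2I)$. Put
$$A(x)=\mathbb E[Y\mid x]=\frac{f(x)-\mathbb Ef(x')}{\tau},\qquad \widetilde A(x)=\mathbb E[\operatorname{clip}Y\mid x].$$
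Given $x$, the number of vetoes is Poisson with mean $1+\widetilde A(x)$. The acceptance probability is therefore $e^{-1-\widetilde A(x)}\ge e^{-2}$.

The two relative densities are proportional to $e^{-\widetilde A}$ and $e^{-A}$. The first is at most $e^2$. The second is at most $e^{-A}$, by Jensen's inequality and $\mathbb EA=0$. Gaussian concentration gives $\mathbb Ee^{-2A}\le e^{2\lambda^2}$.

Given $(i,\xi_i)$, the variable $Y$ is a centered, $\sqrt2\lambda$-Lipschitz function of a standard Gaussian vector. Hence $\Pr(|Y|>u)\le2e^{-u^2/(4\lambda^2)}$, and
$$\|A-\widetilde A\|_2\le\|(|Y|-1)_+\|_2\le Ce^{-1/(8\lambda^2)}.$$
The sum of the two KL divergences between $\widetilde R_y$ and $R_y$ equals $\int(A-\widetilde A)\,d(\widetilde R_y-R_y)$. Cauchy–Schwarz completes the proof. ∎

**Lemma 2.** Let $I_t=\mathbb E\operatorname{KL}\big(\operatorname{law}(y_t\mid x_{t+1})\,\|\,\mathcal N(x_{t+1},\sigma^2I)\big)$. Then
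$$\sum_{t=0}^{T-1}I_t\le\frac\Delta\tau+2p\log(4T)+T\chi.$$

*Proof.* Write $\operatorname{Ent}$ for differential entropy, and set
$$\mathcal U(X)=\mathbb Ef(X)/\tau-\operatorname{Ent}(X),\qquad \mathcal V(Y)=\mathbb E\Psi(Y)-\operatorname{Ent}(Y).$$
Apply the chain rule, in both orders, to the relative entropy of a pair $(X,Y)$ with respect to $e^{-f(x)/\tau}\phi_\sigma(x-y)\,dx\,dy$. This gives
$$\mathcal U(X)+\mathbb E\operatorname{KL}\big(\operatorname{law}(Y|X)\|\mathcal N(X,\sigma^2I)\big)=\mathcal V(Y)+\mathbb E\operatorname{KL}\big(\operatorname{law}(X|Y)\|R_Y\big).$$
The reference measure may have infinite mass. All terms below are still finite, because the pairs have bounded densities and finite second moments, and $f,\Psi$ are Lipschitz.

For $t\ge1$, the pair $(x_t,y_t)$ gives $\mathcal V(y_t)\le\mathcal U(x_t)$. For $t\ge0$, the pair $(x_{t+1},y_t)$ gives $\mathcal U(x_{t+1})+I_t\le\mathcal V(y_t)+\chi$. Summing,
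$$\sum_tI_t\le\mathcal V(y_0)-\mathcal U(x_T)+T\chi.$$
Jensen's inequality gives $\mathbb E\Psi(y_0)\le f(x_0)/\tau+\lambda\sqrt{2p}$. By Lemma 1, each increment $x_{t+1}-x_t$ has $L^2$ norm at most $4\sigma\sqrt p$. Since Gaussians maximize entropy for a given second moment, $\operatorname{Ent}(x_T)\le\operatorname{Ent}(y_0)+p\log(4T)$. The claim follows. ∎

**Lemma 3.** If $h(K)\le H$, there is a $C^1$ vector field $v$ with $|v|\le1$ and $|\operatorname{div}v|\le3H$ such that $\langle v(x),\nabla f(x)\rangle\ge\operatorname{res}_K(x)$ almost everywhere.

*Proof.* Choose a Lipschitz density $\varphi$ supported in $K/2$ with $\int|\nabla\varphi|\le3H$. Let $v_0(z)$ be the normalized minimum-norm element of $\partial_{K/2}f(z)$, or zero if that element is zero. This is measurable, since $\partial_{K/2}f$ is upper semicontinuous with compact convex values. The field $v=v_0*\varphi$ satisfies the first two bounds.

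If $x-z\in K/2$, then $\nabla f(x)\in\partial_{K/2}f(z)\subseteq\partial_Kf(x)$. The optimality condition for the minimum-norm element gives
$$\langle v_0(z),\nabla f(x)\rangle\ge\operatorname{res}_{K/2}(z)\ge\operatorname{res}_K(x).$$
Integrate against $\varphi(x-z)\,dz$. ∎

For a matrix $S$, put $\ell(S)=(\mathbb E\|Sg\|_K^2)^{1/2}$. We use Pisier's inequality [18, Chapters 2–3]: for every body $K\subset\mathbb R^p$ and every $p\times p$ matrix $A$,
$$(\mathbb E\|Ag\|_{K^\circ}^2)^{1/2}\le C\log(2p)\sup_{\ell(M)\le1}\operatorname{tr}(A^\top M). \tag{6}$$

**Lemma 4.**

(a) Every invertible $S$ satisfies $h(K)\le7\,\ell(S)\|S^{-1}\|_F$.

(b) There is a subspace $E$, of dimension $d\ge1$ and with orthogonal projector $P_E$, such that $w_E=d^{-1/2}\,\mathbb E\|P_Eg\|_{K^\circ}$ satisfies
$$h(K)\le C\log^{5/2}(2p)\,\frac d{w_E}.$$

*Proof.* (a) Normalize $\ell(S)=1$ and put $\Phi=\|S^{-1}\|_F$. Jensen's inequality gives $\|z\|_K\le|S^{-1}z|\le\Phi|z|$. Multiply the density of $Sg/4$ by $(1-\|z\|_K)_+$. The product is supported in $K$ and has mass at least $3/4$. Its gradient has $L^1$ norm at most $4\Phi+\Phi$. Normalizing gives (a).

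(b) Minimize $\|S^{-1}\|_F$ subject to $\ell(S)\le1$, and call the minimum $\Phi$. Both quantities are invariant under right multiplication by orthogonal matrices, so we may take $S$ positive definite. For any $M$ and small $u>0$,
$$\|(S+uM)^{-1}\|_F\,(1+u\,\ell(M))\ge\Phi .$$
Differentiating at $u=0$ gives $\operatorname{tr}(S^{-3}M)\le\Phi^2\ell(M)$. By (6),
$$\mathbb E\|S^{-3}g\|_{K^\circ}\le C\log(2p)\,\Phi^2.$$

Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $S^{-1}$. Since $\sum s_i^2=\Phi^2$, some $d$ has $ds_d^2\ge\Phi^2/(1+\log p)$. Let $E$ be the span of the first $d$ eigenvectors. The covariance of $P_Eg$ is dominated by that of $s_d^{-3}S^{-3}g$, so
$$\frac d{w_E}\ge\frac{(ds_d^2)^{3/2}}{C\log(2p)\Phi^2}\ge\frac{\Phi}{C\log^{5/2}(2p)}.$$
Now apply (a). ∎

For the last lemma, fix integers $j,B,k\ge1$ and a number $\Gamma>0$. Put
$$\eta=10^{-3},\qquad m=\lceil\log_2k\rceil+11,\qquad\gamma=\frac{\eta}{8m}.$$
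Let $K_0\subset\mathbb R^k$ be a body, and define
$$K_1=(2m/\eta)K_0,\qquad Q=K_0\times([-\eta,\eta]\times K_0)^j.$$
Call $v\in\mathbb R^k$ *good* if $0.9\le|v|\le1.1$ and $\|v\|_{K_1^\circ}\le0.1$. Let $\delta_0$ be the probability that $v\sim\mathcal N(0,I/k)$ is not good.

**Lemma 5.** Suppose $\mathbb E\|v\|_{K_1^\circ}\le0.1$, and let $q\ge1$ be an integer with
$$q\le10^{-5}B^jk\Gamma^2,\qquad (q+1)(j+1)B^j(\delta_0+e^{-k/200})\le0.01. \tag{7}$$
For every algorithm making fewer than $q$ evaluations, with sample reuse allowed, there is an instance on $\mathbb R^k\times(\mathbb R\times\mathbb R^k)^j$ such that:

- every sample function is $(CjB^2/\gamma+4\Gamma)$-Lipschitz;
- $f(0)-\inf f\le4(42B/\gamma)^j$;
- the output satisfies $\operatorname{res}_{Q/2}<\gamma$ with probability less than $1/2$.

*Proof.* See the appendix. ∎

**Proof of Theorem 1.** Let $v$ be the field from Lemma 3, and define
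$$\Theta_y(x)=\langle v(x),\nabla f(x)\rangle-\tau\operatorname{div}v(x)+\frac{\tau}{\sigma^2}\langle v(x),x-y\rangle .$$
Integration by parts gives $\int\Theta_y\,dR_y=0$. Also $|\Theta_y(x)|\le2G+G|x-y|/(\lambda\sigma)$. By Cauchy–Schwarz, Lemma 1 and Pinsker's inequality,
$$\Big|\int\Theta_y\,d\widetilde R_y\Big|\le\Big(\int\Theta_y^2\,d(\widetilde R_y+R_y)\Big)^{1/2}\|\widetilde R_y-R_y\|_1^{1/2}\le\frac{CG\sqrt p}{\lambda}\chi^{1/4}.$$
Since $\chi\le C(2p\kappa)^{-C_0/8}$, this is at most $\epsilon/8$ when $C_0$ is large.

A law with mean $\mu$ has KL divergence at least $|\mu|^2/2$ from $\mathcal N(0,I)$. Conditioning on $x_{t+1}$ therefore gives
$$\big|\mathbb E\langle v(x_{t+1}),x_{t+1}-y_t\rangle\big|\le\sigma\sqrt{2I_t}.$$
Combining these estimates with Lemma 3,
$$\mathbb E[\operatorname{res}_K(x_{t+1})]\le3\tau H+\frac\epsilon8+\frac G\lambda\sqrt{2I_t}=\frac\epsilon2+\frac G\lambda\sqrt{2I_t}. \tag{8}$$
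Lemma 2 and (2) imply $T^{-1}\sum_tI_t\le\lambda^2/(8\kappa^2)$ when $C_0$, and then $C_1$, are large. Here we use that $\log(4T)/T$ is decreasing. Averaging (8) proves (3).

An iteration uses at most $e^2$ proposals in expectation. A proposal costs each agent $4/n$ evaluations in expectation. Wald's identity gives the stated costs. ∎

**Proof of Theorem 2.** Implied constants depend only on $a$, and $c_a$ is taken large. We may assume $x_0=0$, and we give all agents the same sample distribution. Set $j=\lceil3a\rceil$.

Take $E$ from Lemma 4, so that $d/w_E\ge h(K)/L^3$. Since $K$ contains a ball of radius $r$, we have $w_E\ge r/2$. By the third condition in (4), $k=\lfloor d/(j+1)\rfloor-1$ satisfies $k\ge L^2$ and $k\asymp d$. Also $m=O(L)$.

A uniform unit vector in $E$ has expected dual norm at most $2w_E$. Hence there are orthonormal $e_1,\dots,e_j\in E$ with $\sum_l\|e_l\|_{K^\circ}\le2jw_E$. Choose $j+1$ mutually orthogonal $k$-dimensional subspaces of $E$, all orthogonal to these vectors. Together they define an orthogonal coordinate projection
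$$\Pi:\mathbb R^p\to\mathbb R^k\times(\mathbb R\times\mathbb R^k)^j.$$

Put $\rho=L^3w_E$. Let $K_0$ be the convex hull of the projections of $2K/\rho$ onto the $j+1$ copies of $\mathbb R^k$. Then $\Pi K/\rho\subseteq Q/2$. For $v\sim\mathcal N(0,I/k)$, Jensen's inequality gives
$$\mathbb E\|v\|_{K_1^\circ}\le\frac{2m}{\eta}\cdot\frac{2(j+1)}{\rho}\,w_E\sqrt{d/k}=O(L^{-2}).$$
For any norm, Gaussian concentration gives $\Pr(\|v\|>(1+u)\mathbb E\|v\|)\le e^{-u^2/\pi}$. Together with concentration of $|v|$, this shows $\delta_0+e^{-k/200}\le e^{-\Omega(L^2)}$.

Let $B$ be the largest integer with $(8\epsilon\rho/\gamma)(42B/\gamma)^j\le\Delta$. We have $\rho\le L^6p/h(K)$, so the last condition in (4) ensures $B\ge1$. Consequently
$$\frac{\Delta}{\epsilon\rho L^{O(1)}}\le B^j\le\frac{\Delta}{\epsilon r}\le\kappa^a,$$
and in particular $B\le\kappa^{1/3}$. Set $\Gamma=\gamma\kappa/16$ and $q=\lfloor10^{-5}B^jk\Gamma^2\rfloor$. Both $q$ and $B^j$ are $e^{O(L)}$, so (7) holds.

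Lift each instance $F$ of Lemma 5 to
$$x\mapsto\frac{2\epsilon\rho}{\gamma}F(\Pi x/\rho,\xi).$$
The lifted instance has gap at most $\Delta$, and its samples have Lipschitz constant at most $O(\epsilon\kappa^{2/3}L^2)+G/2\le G$. If $\operatorname{res}_K(x)\le\epsilon$ for the lifted instance, then $\operatorname{res}_{Q/2}(\Pi x/\rho)\le\gamma/2$ for the original one. By Lemma 5, the budget is therefore at least
$$q\ge L^{-O(1)}\frac{k}{\rho}\cdot\frac{\Delta G^2}{\epsilon^3}\ge L^{-O(1)}\frac{h(K)\Delta G^2}{\epsilon^3}.\qquad∎$$

## 4. Examples

We evaluate the bounds analytically for the two types of problem considered in [2].

### 4.1 Black-box Binary Classification

Let the features $a_1,\dots,a_M$ span $\mathbb R^p$, with $|a_i|\le1$. Suppose each loss is a nonnegative $G$-Lipschitz function of $\langle a_i,x\rangle$. The perturbations that change no margin by more than $\delta$ form the body
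$$K=\{z:\max_i|\langle a_i,z\rangle|\le\delta\}.$$
Lemma 4(a) with $S=I$ gives $h(K)\le C\sqrt{p\log(2M)}/\delta$. The cost is thus
$$\widetilde O\big(\sqrt p\,\Delta G^2\delta^{-1}\epsilon^{-3}+pG^2\epsilon^{-2}\big).$$
No agent needs to know the other agents' features, although $K$ depends on them.

### 4.2 Adversarial Examples

A per-pixel tolerance corresponds to a cube. More generally, for $1\le q\le\infty$,
$$\frac{p^{1/2+1/q}}{C\delta}\le h(\delta B_q^p)\le\frac{\pi\,p^{1/2+1/q}}{\delta}.$$
For the upper bound, the density $\varphi(z)=\prod_i\cos^2(\pi z_i/2)$ on $[-1,1]^p$ satisfies
$$\int|\nabla\varphi|\le\Big(\int|\nabla\varphi|^2/\varphi\Big)^{1/2}=\pi\sqrt p,$$
and $B_q^p$ contains $p^{-1/q}[-1,1]^p$. For the lower bound, the isoperimetric inequality gives $h(K)\ge p(\operatorname{vol}B_2^p/\operatorname{vol}K)^{1/p}$, and $(\operatorname{vol}B_q^p)^{1/p}\asymp p^{-1/q}$.

Under Assumptions 1–3 and (4), the minimax complexities are as follows, up to logarithms.

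| Neighborhood of radius $\delta$ | From [6], using the inscribed ball | Minimax complexity |
|---|---|---|
| $\ell_\infty$ | $p\,\Delta G^2/(\delta\epsilon^3)$ | $p^{1/2}\Delta G^2/(\delta\epsilon^3)$ |
| $\ell_2$ | $p\,\Delta G^2/(\delta\epsilon^3)$ | $p\,\Delta G^2/(\delta\epsilon^3)$ |
| $\ell_1$ | $p^{3/2}\Delta G^2/(\delta\epsilon^3)$ | $p^{3/2}\Delta G^2/(\delta\epsilon^3)$ |

The middle column shows leading terms. The Euclidean rate was known [6, 10]. For $q>2$ we improve the upper bound, and for $q<2$ we improve the lower bound that follows from [10] by inclusion of balls. As an example, (4) holds for $G=\Delta=1$, $\delta=\epsilon$ and $p=\lceil1/\epsilon\rceil$ once $\epsilon$ is small.

## 5. Conclusion

For uniformly Lipschitz samples, one isotropic two-point method reaches Goldstein stationarity over any body $K$, with a leading cost proportional to the Cheeger constant of $K$. In the regime (4), no ZO algorithm improves on this by more than logarithmic factors, even if it is designed for $K$. We leave open the extension to Lipschitz constants with only a second moment, and the optimal number of communication rounds.

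## References

[1] J. N. Tsitsiklis. *Problems in decentralized decision making and computation.* PhD thesis, MIT, 1984.

[2] S. Zhang, T. Shen, H. Sun, Y. Dong, D. Xie, H. Zhang. Zeroth-order stochastic coordinate methods for decentralized non-convex optimization. arXiv:2204.04743.

[3] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

[4] J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, S. Sra. Complexity of finding stationary points of nonsmooth nonconvex functions. arXiv:2002.04130.

[5] T. Lin, Z. Zheng, M. I. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. NeurIPS, 2022.

[6] G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.

[7] Z. Lin, J. Xia, Q. Deng, L. Luo. Decentralized gradient-free methods for stochastic non-smooth non-convex optimization. AAAI, 2024.

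[8] Y. Wan, L. Xue, H. Bai, T. Wei, M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789.

[9] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275.

[10] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[11] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[12] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[13] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[14] A. Beskos, O. Papaspiliopoulos, G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.

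[15] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.

[16] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.

[17] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

[18] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

## Appendix: Proof of Lemma 5

The instance is a tree of hidden tunnels. Each tunnel has $B$ gates, and opening a gate requires solving a child instance. Solving a leaf requires estimating a noisy vector in $\mathbb R^k$.

Write $[u]=\min(1,\max(0,u))$. Let $N$ be the norm on $\mathbb R^k$ with unit ball $\operatorname{conv}(B_2^k\cup K_1)$. Then $N\le|\cdot|$, and $N\le\eta$ on $2mK_0$. A good vector $v$ has dual norm $|v|$, so
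$$|\langle v,y\rangle|\le1.1N(y),\qquad N(v)=|v|\ge0.9. \tag{9}$$
The hypothesis $\mathbb E\|v\|_{K_1^\circ}\le0.1$ implies that $K_0$ has Euclidean circumradius at most $\sqrt k/4$.

All functions in (i)–(iv) are locally Lipschitz and have one-sided directional derivatives, denoted $\partial_w$.

**(i) A restoring potential.** The body $K_0$ may have long spikes even though its mean width is small. To handle them, define the convex, $\eta$-Lipschitz function
$$J(y)=\frac\eta m\sum_{l=1}^m\operatorname{dist}(y,2lK_0).$$
We claim that for each $y$ there is a vector $\hat y$ such that, for all $y'\in y+K_0$ and all $c\in\mathbb R^k$,
$$N(y'-\hat y)\le\eta,\qquad \partial_{\hat y-c}J(y')\ge\frac{\eta}{2m}(|\hat y|-\eta)-\eta|c|. \tag{10}$$

Put $d_i=\operatorname{dist}(y,(2i-1)K_0)$. For an index $i\le m$, let $z$ be the projection of $y$ onto $(2i-1)K_0$, and set $\hat y=y-z$. Then $y'-\hat y\in2iK_0$, which gives the first inequality.

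For $l\ge i$, convexity gives $\partial_{\hat y}\operatorname{dist}(y',2lK_0)\ge\operatorname{dist}(y',2lK_0)$. This is nonnegative, and is at least $d_{i+1}$ when $l=i$.

For $l<i$, the derivative is nonnegative if $y'\in2lK_0$. Otherwise let $z'$ be the projection of $y'$ onto $2lK_0$. Since $z'-(y'-y)\in(2i-1)K_0$, the projection inequality at $z$ gives $\langle\hat y,y'-z'\rangle\ge|\hat y|^2$. The derivative is again nonnegative.

Thus $\partial_{\hat y}J(y')\ge\eta d_{i+1}/m$, while $|\hat y|=d_i$. If some $i\le m$ has $d_{i+1}\ge d_i/2$, choose it. Otherwise $d_1\le2(d_1-d_2)\le\sqrt k$, so $d_m\le2^{1-m}\sqrt k\le\eta$, and we choose $i=m$. This proves (10) for $c=0$. The Lipschitz bound on $J$ gives the general case.

**(ii) Leaves.** Every node of the tree has a background $W$, a bounded function $P$, and a lock $\Lambda$ with values in $[0,1]$. Its objective is $W-P$. At level $l$, put $Q_l=K_0\times([-\eta,\eta]\times K_0)^l$. We maintain the following property whenever all hidden vectors, which we call *keys*, are good:

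> **(★)** For every $x$, either $\Lambda=1$ on $x+Q_l$, or there is $w\ne0$ with $\partial_w(W-P)\ge\gamma|w|$ and $\partial_w\Lambda\le0$ on $x+Q_l$.

A leaf has level $0$ and one key $v$. With $\pi(y)=y/\max(1,N(y))$, define
$$W=J+20(N-1)_+,\qquad P=\langle v,\pi(\cdot)\rangle,$$
$$U=20(N-1)_+-P,\qquad\Lambda=[-10U-3].$$
The function $U$ is $23$-Lipschitz with respect to $N$. So if $U(y)\le-1/2$, then $\Lambda=1$ on $y+K_0$.

Otherwise take $w=\hat y-3v/(4|v|)$, and let $y'\in y+K_0$. Note that $N(y'-w)\le0.751$.

- If $N(y')<1$, then $\partial_wU=-\langle v,w\rangle\ge U(y')+0.675-1.1\eta\ge0.1$.
- If $N(y')\ge1$, convexity gives $\partial_wN\ge0.249$. Also $|\partial_wP|\le2.2N(w)/N(y')\le3.9$. Again $\partial_wU\ge0.1$.

Hence $\partial_w\Lambda\le0$. By (10),
$$\partial_w(W-P)\ge0.09+\frac{\eta}{2m}|\hat y|\ge\gamma|w|.$$
This proves (★) for leaves.

**(iii) One tunnel.** Take keys $v_1,\dots,v_B$ and put $v_0=0$. Let $c(s)$ be the continuous path that moves linearly from $v_{b-1}$ to $v_b$ on $[10b-1,10b+1]$ and is locally constant elsewhere. It is $1.1$-Lipschitz, and $|c|\le1.1$. Put $s_*=10B+10$. On $\mathbb R\times\mathbb R^k$ define
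$$D=N(y-c(s)),\qquad Z=(1+2\min(s_+,s_*))\,[2-4D],$$
$$\Lambda=\min\{[s-s_*+2],\,[7-20D]\}.$$
We show that the objective $|s|+J(y)-Z$ satisfies (★) with neighborhood $[-\eta,\eta]\times K_0$ and with $2\gamma$ in place of $\gamma$.

Fix a center $(s,y)$, and let primes denote values at a point of its neighborhood. Then $|D'-D|\le3\eta$. If $|s-s_*|\le\eta$ and $D\le0.26$, then $\Lambda=1$ throughout the neighborhood.

Otherwise set $w=(\theta/100,\ \hat y-c(s))$, with $\theta$ chosen as follows:

- If $D\le0.4$, take $\theta=-1$ for $s\le s_*$ and $\theta=1$ for $s>s_*$.
- If $D>0.4$, take $\theta=\operatorname{sign}s$ for $|s|>\eta$ and $\theta=0$ for $|s|\le\eta$.

By convexity of $N$, wherever $D'\ge1/4$ we have
$$\partial_wD\ge D'-\eta-1.1\eta-0.011\ge0.2. \tag{11}$$
There are three cases for the derivative of $|s|-Z$ along $w$.

- If $1/4\le D'<1/2$, it is at least $0.8-0.03$, by (11).
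- If $D'<1/4$, then $D\le0.26$, so $|s-s_*|>\eta$. Locally the function equals $|s'-s_*|-s_*-1$, and its derivative is $0.01$.
- If $D'\ge1/2$, then $D>0.4$ and $\partial_wZ=0$. The derivative is $0.01$, unless $\theta=0$, when it is zero.

Whenever this derivative is at least $0.01$, adding (10) gives a total of at least $0.008+\eta|\hat y|/(2m)\ge2\gamma|w|$. In the remaining case $c(s)=0$ and $|w|=|\hat y|\ge0.39$, so (10) alone gives $2\gamma|w|$.

It remains to check $\partial_w\Lambda\le0$. If $D>0.4$, then $\Lambda$ vanishes near every point of the neighborhood. If $D\le0.4$, then $[7-20D]$ is nonincreasing along $w$ by (11). The term $[s-s_*+2]$ is nonincreasing when $\theta=-1$ and locally constant when $s>s_*$.

**(iv) Nesting.** Set $\rho_0=1$ and $M_0=2$. For $l\ge1$ set $\rho_l=M_{l-1}/\gamma$ and $M_l=42B\rho_l$.

A node at level $l$ has its own tunnel and $B$ children at level $l-1$. The children act on the same variables $x$ and share a background $W_{l-1}$. They have separate keys and functions $P_b,\Lambda_b$. Add a block $X\in\mathbb R\times\mathbb R^k$, write $(s,y)=X/\rho_l$, and put
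$$\alpha_b(s)=[2-|s-10b|],\qquad\beta_b(s)=[4-|s-10b|].$$
Define
$$W_l=W_{l-1}(x)+\rho_l(|s|+J(y)),$$
$$P=\rho_lZ(s,y)\Big(1-\sum_b\alpha_b(s)(1-\Lambda_b(x))\Big)+\sum_b\beta_b(s)P_b(x). \tag{12}$$
The node's lock is the tunnel lock $\Lambda(s,y)$. The $\beta_b$ have disjoint supports and $0\le Z\le41B$, so $|P|\le M_l$ by induction.

To verify (★), suppose first that $|s-10b|\le2.5$ for some $b$, and that child $b$ has a direction $w$ as in (★) at $x$. Throughout the neighborhood, the objective depends on $x$ only through
$$W_{l-1}-P_b-\rho_lZ\alpha_b\Lambda_b.$$
Since $\partial_w\Lambda_b\le0$, the same $w$ works. It leaves the node's own lock unchanged.

In every other case, the large parenthesis in (12) equals $1$ on the neighborhood and is locally constant in $X$. Apply (iii) in the block $X$. Either $\Lambda=1$ throughout, or we obtain a direction with rate $2\gamma$. The last sum in (12) reduces this rate by at most $M_{l-1}/\rho_l=\gamma$. This proves (★).

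Let $f=W_j-P$ be the objective of the root. Since $Q/2$ lies in the interior of $Q$, (★) implies
$$\operatorname{res}_{Q/2}(x)<\gamma\ \Longrightarrow\ \Lambda_{\rm root}(x)=1. \tag{13}$$
We have $W_j\ge0$ and $W_j(0)=0$, so the gap is at most $2M_j=4(42B/\gamma)^j$.

The function $Z$ is $CB$-Lipschitz, and each child lock is $C/\rho_{l-1}$-Lipschitz. Each level therefore adds at most $CB\rho_l/\rho_{l-1}\le CB^2/\gamma$ to the Lipschitz constant. Thus $f$ is $CjB^2/\gamma$-Lipschitz.

**(v) Samples.** For each of the $B^j$ leaves $\nu$, let $\omega_\nu$ be the product of the factors $\beta_b$ along its path to the root. These functions take values in $[0,1]$, are $1$-Lipschitz, and have disjoint supports. Let $y_0$ denote the leaf block. Apart from the leaf's lock, its key enters $f$ only through $-\omega_\nu\langle v_\nu,\pi(y_0)\rangle$.

A sample consists of independent vectors $\xi_\nu\sim\mathcal N(0,I/k)$, each replaced by zero if it is not good. Set
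$$F(x,\xi)=f(x)-\Gamma\sum_\nu\omega_\nu(x)\langle\xi_\nu,\pi(y_0)\rangle .$$
By symmetry $\mathbb EF=f$. By (9), the added term is $4\Gamma$-Lipschitz.

**(vi) Number of evaluations.** Consider first an ideal experiment. All keys are independent $\mathcal N(0,I/k)$, and the sample vectors are not truncated. Count the output as a final query, so that there are at most $q$ queries. We bound the probability that $\Lambda_{\rm root}=1$ at the output.

A query *touches* $\nu$ if $\omega_\nu>0$ there. Fix a leaf $\nu$ whose expected number of touches is at most $q/B^j$. With probability at least $0.95$, it is touched at most $t_*=20q/B^j$ times.

For each ancestor of $\nu$, let $b$ denote the child leading to $\nu$. Define a *shadow oracle* by making two changes in (12) at every such ancestor: replace $\Lambda_b$ by $0$, and replace $Z$ by $Z\mathbf 1\{s<10b-1\}$. The shadow oracle does not depend on that ancestor's keys $v_b,\dots,v_B$. It depends on $v_\nu$ only through $\omega_\nu\langle v_\nu+\Gamma\xi_\nu,\pi(y_0)\rangle$.

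Call a query *revealing* if either

- (a) some ancestor of $\nu$ has $s\ge10b+1$ and $D<1/2$; or
- (b) the lock of $\nu$ is positive.

At a nonrevealing query, the locks of $\nu$ and of all its ancestors vanish. The true and shadow answers then agree, because the first term of (12) is zero for $s\ge10b-1$. Indeed, its large parenthesis vanishes on $[10b-1,10b+1]$, and $Z$ vanishes beyond that interval.

Run the algorithm against the shadow oracle with the same randomness, stopping before the number of touches exceeds $t_*$. Suppose the true run has at most $t_*$ touches and ends with $\Lambda_{\rm root}=1$. Then it has a first revealing query, and this query also occurs in the stopped shadow run. It therefore suffices to bound the probabilities of (a) and (b) in that run.

For (a), condition on the query. Then $c(s)$ has the law of $uv$, where $u\ge1/\sqrt2$ and $v\sim\mathcal N(0,I/k)$. By Anderson's inequality, translating a symmetric convex set cannot increase its centered Gaussian measure. Hence, using (9),
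$$\Pr(D<1/2)\le\Pr(N(uv)<1/2)\le\delta_0.$$
The total probability of (a) is at most $qj\delta_0$.

For (b), condition on all randomness except $v_\nu$ and the vectors $\xi_\nu$. Each touch reveals one linear functional of $v_\nu+\Gamma\xi_\nu$ for the sample used. Orthogonalize it against the earlier functionals of that sample. It is then either redundant, or an observation of $\langle v_\nu,e\rangle$ for a unit vector $e$, with fresh noise $\mathcal N(0,\Gamma^2/k)$. The posterior of $v_\nu$ is therefore Gaussian, with some mean $\mu$ and covariance
$$\Sigma=\frac1k\Big(I+\Gamma^{-2}\sum ee^\top\Big)^{-1}\preceq\frac Ik,\qquad \operatorname{tr}\Sigma\ge1-\frac{t_*}{k\Gamma^2}.$$
The means form a martingale, and $\mathbb E|\mu|^2=1-\mathbb E\operatorname{tr}\Sigma$. Doob's inequality and (7) give
$$\Pr(\max|\mu|>0.1)\le\frac{100t_*}{k\Gamma^2}\le0.02.$$

Event (b) requires $\langle v_\nu,\pi(y_0)\rangle>0.3$. Write $\pi(y_0)=z+z'$, where $z'$ is its projection onto $K_1$. Then $|z|\le1$, and $z$ is determined by the past. If $v_\nu$ is good and $|\mu|\le0.1$, event (b) forces $\langle v_\nu-\mu,z\rangle>0.1$. This last event has conditional probability at most $e^{-k/200}$.

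Altogether, the probability that $\Lambda_{\rm root}=1$ at the output is at most
$$0.05+0.02+(qj+1)\delta_0+qe^{-k/200}\le0.08.$$

Finally, there are at most $(j+1)B^j$ keys, and at most $qB^j$ sample vectors are used. By (7), all are good with probability at least $0.99$. On that event, the ideal experiment coincides with a run on a valid instance with truncated samples.

If the algorithm succeeded with probability at least $1/2$ for every choice of good keys, then (13) would give $\Lambda_{\rm root}=1$ in the ideal experiment with probability at least $0.48$. This contradicts the bound $0.08$ and proves the lemma. ∎
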